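# Determinisation of Good-for-CTMDP Automata, Exact and Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The expectation semantics of Falah, Guha and Trivedi evaluates a schedule of a continuous-time Markov decision process (CTMDP) by the long-run fraction of time during which a Büchi automaton can be in an accepting state. A learner works on the product of the CTMDP with the automaton, where it must commit to one run. The automaton is good-for-CTMDP if this commitment never costs anything.

We ask how many states such nondeterminism can save, and how the saving grows if a loss of $\varepsilon$ in value is tolerated. We show that a good-for-CTMDP automaton with $n\ge3$ states can be determinised with $\binom n2+2$ states, preserving both its language and the value of every schedule. This bound is attained for every such $n$. The cost of determinisation stays polynomial if and only if $\varepsilon=O(1/\sqrt n)$. For $1/\sqrt n\le\varepsilon\le 1/2$ it lies between $2^{\Omega(\varepsilon^2n)}$ and $2^{O(\varepsilon^2n\log(1/\varepsilon))}$. This robustness is specific to continuous time: in discrete time, an exponentially small loss already permits an exponential saving. We also show that good-for-MDP automata need not be good-for-CTMDP, contrary to an assertion in the original work.

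## 1 Introduction

Reinforcement learning (RL) against an automaton specification is usually carried out on the product of the environment with the automaton. The learner resolves the automaton's nondeterminism along with its own choices, and its table has an entry for each product state. Nondeterminism is therefore useful if it makes the automaton smaller without lowering the optimal value. *This paper determines the trade-off between states saved and value lost under the expectation semantics for CTMDPs.*

**Need for Good Automata.** Falah, Guha and Trivedi (2023) give Büchi automata two meanings over CTMDPs. The *satisfaction semantics* measures the probability of acceptance. The *expectation semantics* measures the share of time during which the word read so far can lead to an accepting state. They call an automaton *good-for-CTMDP* if the product preserves both values.

They also assert that every good-for-MDP (GFM) automaton (Hahn et al. 2020) has this property, so that it may be assumed without loss of generality. The assertion fails for the expectation semantics (Example 1). Their definition thus describes a different class of automata, which to our knowledge has not been studied.

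**Succinctness and Determinisation.** GFM automata can be exponentially smaller than deterministic Büchi automata (Schewe and Tang 2023; Schewe, Tang and Zhanabekova 2022). History-deterministic Büchi automata can be determinised at quadratic cost (Kuperberg and Skrzypczak 2015; Acharya, Jurdziński and Prakash 2024). Neither result settles our question. Both concern the accepted language, which does not determine the time spent in accepting states. Moreover, good-for-CTMDP automata need not be history-deterministic (Example 2).

Our construction keeps one suitable component for each component of a quotient automaton. This idea comes from the minimisation of history-deterministic co-Büchi automata by Abu Radi and Kupferman (2019). The equivalence that we use is a coarser relative of the one behind hyper-minimisation (Badr, Geffert and Shipman 2009).

**Approximate Resolution.** Bounded-error probabilistic automata can be determinised at exponential cost (Rabin 1963), and Freivalds (2008) used codes to show that an exponential cost can be necessary. Randomised resolution of nondeterminism is studied by Henzinger, Prakash and Thejaswini (2025) and by Paul et al. (2025). In these settings one resolver must serve all words. Here the resolver may depend on the environment and may err for any finite time, so there need not be a single probabilistic automaton to determinise.

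The scale $\varepsilon^2n$ is familiar from cover-free families (Kautz and Singleton 1964; Füredi 1996) and from testing equality with small error (Alon 2009; Mande and de Wolf 2021). We use Füredi's counting argument for our approximate upper bound, and code-based equality tests for the corresponding lower bounds.

**Contributions.**

1. We show that good-for-CTMDP automata recognise exactly the deterministic Büchi languages. Every automaton for any other language can lose the entire value.
2. We construct a smallest deterministic automaton with a given expectation semantics. For good-for-CTMDP automata with $n\ge3$ states, its worst-case size is exactly $\binom n2+2$.
3. We show that $1/\sqrt n$ is the threshold loss for polynomial determinisation. Above it, we determine the exponent up to a factor $O(\log(1/\varepsilon))$.
4. We show that the approximate upper bound fails if the ratio between exit rates is bounded.

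The proofs are in the appendices.

## 2 Product Vs. Semantic Value

The semantic value may use a different run of the automaton at each moment. The product value must use a single run, built online.

**Example 1 (Everything is lost).** The usual GFM automaton for $\mathsf{FG}\,\mathtt p$ waits in its initial state. On reading $\mathtt p$ it may move to an accepting state, whose only transition is a $\mathtt p$-loop.

Consider a machine that cycles through *down*, *booting* and *running*, with labels $\neg\mathtt p,\mathtt p,\mathtt p$ and mean sojourn times $1,1,98$. Whenever the machine is running, some run of the automaton is in the accepting state. The semantic value is therefore at least $0.98$. Each single run visits that state only finitely often, so the product value is $0$.

**Example 2 (Nothing is lost).** For $m\ge2$, the automaton $\mathcal T_m$ is a countdown timer with states $1,\dots,m$ and a sink $\top$. It starts in $m$, and its accepting states are $1$ and $\top$. With $j^-=\max(j-1,1)$, the successors of $j$ are as follows.

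| letter | $\mathtt{tick}$ | $\mathtt{reset}$ | $\mathtt{maybe}$ | $\mathtt{stop}$ |
|---|---|---|---|---|
| successors | $\{j^-\}$ | $\{m\}$ | $\{j^-,m\}$ | $\{\top\}$ if $j\ge2$, otherwise $\emptyset$ |

The *smallest* possible timer value decides whether the present moment counts. The *largest* decides what happens after $\mathtt{stop}$. A deterministic automaton has to remember both.

A schedule on the product needs only one at a time. It follows the largest value while $\mathtt{stop}$ can still occur, and then switches to the smallest. The errors before the switch do not affect the long-run average.

This schedule depends on the environment, and $\mathcal T_m$ is not history-deterministic. On $\mathtt{maybe}^\omega$, a resolver must at some point enter state $1$. A $\mathtt{stop}$ then blocks its run, although another run reaches $\top$.

## 3 Preliminaries

**Continuous-Time MDPs.** A labelled CTMDP $\mathcal M$ has finitely many states and actions, an initial state, and rates $\mathsf R(s,a,s')\ge0$. Its states are labelled by letters of a finite alphabet $\Sigma$. Each state has an enabled action, and each enabled action has a positive exit rate $\lambda(s,a)=\sum_{s'}\mathsf R(s,a,s')$.

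On entering $s$, a *schedule* chooses an action $a$, possibly at random and depending on the history. The process waits for an exponential time of rate $\lambda(s,a)$. Independently of that time, it then moves to $s'$ with probability $\mathsf R(s,a,s')/\lambda(s,a)$. Self-loops count as steps. A schedule is *pure* if it is deterministic and stationary. A *chain* is a CTMDP with one action per state.

We write $X_i$ for the state at step $i\ge0$, $D_i$ for the sojourn time there, and $w_i$ for the word labelling $X_0\cdots X_{i-1}$. We use two standard facts (Puterman 1994; Baier and Katoen 2008).

* **(F1)** For any set of states, the probability of visiting it infinitely often is maximised by a pure schedule. The same holds for the expected long-run fraction of time spent in it.
* **(F2)** A chain almost surely enters a bottom strongly connected component (BSCC). The shares of steps and of time in each state of that BSCC then converge to positive limits. A state's share of time is proportional to its share of steps divided by its exit rate.

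**Automata.** An automaton is a tuple $\mathcal A=(\Sigma,Q,q_0,\delta,F)$ with $\delta:Q\times\Sigma\to2^Q$. It is *deterministic* if every $\delta(q,a)$ is a singleton. Its Büchi language is $\mathcal L(\mathcal A)$. For $S\subseteq Q$, put
$$L(S)=\{v\in\Sigma^*:\delta(S,v)\cap F\ne\emptyset\}.$$
We abbreviate $L(q)=L(\{q\})$ and $L(\mathcal A)=L(q_0)$. The *subset automaton* has as states the *reachable sets* $\delta(q_0,u)$, and it accepts $L(\mathcal A)$ on finite words.

**Semantic Values.** The expectation semantics of a schedule $\sigma$ is
$$\mathsf{ESem}^{\mathcal M}_{\mathcal A}(\sigma)=\mathbb E_\sigma\left[\liminf_{k\to\infty}\frac{\sum_{i<k}[w_i\in L(\mathcal A)]\,D_i}{\sum_{i<k}D_i}\right].$$
Its supremum over $\sigma$ is $\mathsf{ESem}^{\mathcal M}_{\mathcal A}$. The optimal probability of producing a word of $\mathcal L(\mathcal A)$ is $\mathsf{PSem}^{\mathcal M}_{\mathcal A}$.

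**Product Values.** The product $\mathcal M\times\mathcal A$ has states $(s,q)$ with $q\in Q\cup\{\bot\}$. An action consists of an action $a$ of $s$ and a successor $q'$ of $q$ on the label of $s$. If there is no such successor, then $q'$ is the rejecting sink $\bot$. The product moves to $(s',q')$ at rate $\mathsf R(s,a,s')$. In particular, $q'$ is chosen before $s'$ is drawn.

The optimal expected long-run fraction of time with $q\in F$ is $\mathsf{ESat}^{\mathcal M}_{\mathcal A}$. The optimal probability of having $q\in F$ infinitely often is $\mathsf{PSat}^{\mathcal M}_{\mathcal A}$. A pure schedule of the product is a finite-memory schedule of $\mathcal M$, so $\mathsf{ESat}\le\mathsf{ESem}$ and $\mathsf{PSat}\le\mathsf{PSem}$.

In Falah, Guha and Trivedi (2023), the product reads a label when its state is left, while the semantic indicator reads it on entry. We use the product's timing for both. Otherwise the two values could differ even for deterministic automata.

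## 4 Problem Statement

**Good-for-CTMDP Automata.** An automaton is *good-for-CTMDP* if $\mathsf{PSat}=\mathsf{PSem}$ and $\mathsf{ESat}=\mathsf{ESem}$ on every CTMDP. The first equality alone says that it is GFM. We measure the failure of the second by
$$\operatorname{loss}(\mathcal A)=\sup_{\mathcal M}\big(\mathsf{ESem}^{\mathcal M}_{\mathcal A}-\mathsf{ESat}^{\mathcal M}_{\mathcal A}\big)\in[0,1].$$

**Eventual Equivalence.** For $L,L'\subseteq\Sigma^*$, write $L\preceq L'$ if every infinite word has only finitely many prefixes in $L\setminus L'$. This preorder contains inclusion and is preserved by left quotients. Let $\sim$ be the associated equivalence.

**Lemma 1.** *If $L(\mathcal A)\sim L(\mathcal B)$, then $\mathsf{ESem}^{\mathcal M}_{\mathcal A}(\sigma)=\mathsf{ESem}^{\mathcal M}_{\mathcal B}(\sigma)$ for all $\mathcal M$ and $\sigma$. Otherwise, $\sup_{\mathcal M}|\mathsf{ESem}^{\mathcal M}_{\mathcal A}-\mathsf{ESem}^{\mathcal M}_{\mathcal B}|=1$.*

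Accordingly, let $\det(\mathcal A)$ be the least number of states of a deterministic $\mathcal B$ with $L(\mathcal B)\sim L(\mathcal A)$. By Lemma 1, allowing $\mathcal B$ any fixed error below $1$ would not make it smaller.

**Theorem 2.** *If $\operatorname{loss}(\mathcal A)<1$, then $\mathcal L(\mathcal A)$ is the set of words with infinitely many prefixes in $L(\mathcal A)$. Moreover, $\mathcal A$ is good-for-CTMDP if and only if $\operatorname{loss}(\mathcal A)=0$.*

Both results are proved in Appendix A. When the loss is below $1$, every deterministic $\mathcal B$ with $L(\mathcal B)\sim L(\mathcal A)$ therefore also satisfies $\mathcal L(\mathcal B)=\mathcal L(\mathcal A)$, and so preserves both semantics. In particular, good-for-CTMDP automata recognise exactly the deterministic Büchi languages. As $\mathsf{FG}\,\mathtt p$ is not such a language (Landweber 1969), every automaton for it has loss $1$.

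**Problem 3 (Cost of Determinisation).** *Determine $\Delta(n,\varepsilon)$, the maximum of $\det(\mathcal A)$ over all automata, on any alphabet, with at most $n$ states and loss at most $\varepsilon$.*

**Theorem 4.** *Let $n\ge3$ and $0\le\varepsilon\le1/2$.*

1. *If $\varepsilon<1/n$, then $\Delta(n,\varepsilon)=\binom n2+2$.*
2. *If $\varepsilon\le1/(2\sqrt n)$, then $\Delta(n,\varepsilon)\le(\sqrt n+1)^4$.*
3. *If $\varepsilon\ge1/\sqrt n$, then, with absolute implied constants,*
$$\max\big\{2^{\Omega(\varepsilon^2n)},\ n^{\Omega(\varepsilon\sqrt n)}\big\}\ \le\ \Delta(n,\varepsilon)\ \le\ (1/\varepsilon)^{22\varepsilon^2n}.$$

*Consequently, $\Delta(n,\varepsilon_n)$ is polynomially bounded in $n$ if and only if $\varepsilon_n=O(1/\sqrt n)$.*

Section 5 treats part 1, and Section 6 treats the rest.

## 5 Determinisation for Exact Products

We first describe a smallest deterministic automaton for a given expectation semantics. We then show how a small loss limits its size.

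**The Core Automaton.** Let $\mathcal D$ be a deterministic automaton whose states are all reachable. Write $dv$ for the state reached from $d$ on $v$. The *class* $[d]$ consists of the states $d'$ with $L(d')\sim L(d)$. The letters act on the classes, and we call the strongly connected components (SCCs) of the resulting graph *layers*. Define
$$W(d)=\{v:[dv]\text{ is in the layer of }[d]\},\qquad \operatorname{loc}(d)=L(d)\cap W(d).$$
The set $W(d)$ is prefix-closed and depends only on $[d]$. For $v\in W(d)$, we have
$$W(dv)=v^{-1}W(d),\qquad\operatorname{loc}(dv)=v^{-1}\operatorname{loc}(d).\tag{1}$$

For each layer $K$, restrict $\mathcal D$ to the states whose classes lie in $K$, and fix a bottom SCC $C_K$ of this subgraph. It may be a single state without edges. If $d\in C_K$ and $v\in W(d)$, then $dv\in C_K$. Hence $C_K$ meets every class of $K$.

The *core* of $\mathcal D$ is the following deterministic automaton.

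* Its states are the pairs $\langle d\rangle=([d],\operatorname{loc}(d))$ with $d\in\bigcup_KC_K$. We fix one *entry* state of each class.
* It starts in the entry state of the initial class.
* On a letter $a\in W(d)$, it moves from $\langle d\rangle$ to $\langle da\rangle$. On any other letter $a$, it moves to the entry state of $[da]$.
* The state $\langle d\rangle$ is accepting if $\operatorname{loc}(d)$ contains the empty word.

The transitions are well defined by (1).

**Theorem 5.** *If $L(\mathcal D)=L(\mathcal A)$, then the core $\mathcal B$ of $\mathcal D$ satisfies $L(\mathcal B)\sim L(\mathcal A)$ and has exactly $\det(\mathcal A)$ states.*

**From Covers to Loss.** Suppose that a reachable set is covered by $r$ sets, each of which fails a test that the whole set passes. An environment can draw one of these tests after the learner has committed to a state. By its choice of rates, it can then spend almost all its time at the end of the test, however long the test is.

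**Lemma 6.** *Let $S$ be a reachable set of $\mathcal A$, and let $S\subseteq U_1\cup\dots\cup U_r$ with $r\ge1$ and $U_j\subseteq Q$. Each of the following conditions implies $\operatorname{loss}(\mathcal A)\ge1/r$.*

* *(a) For every $j$, we have $L(S)\not\preceq L(U_j)$.*
* *(b) For every $j$, there is $v_j\in L(S)\setminus L(U_j)$ such that the subset automaton can return from $\delta(S,v_j)$ to $S$.*

Apply the lemma to the cover of $S$ by its singletons. If the loss is below $1/n$, then one state of $\mathcal A$ identifies the class of a core state, and one identifies its local language. This gives a quadratic bound. Ordering the classes by $\preceq$ and treating a last layer separately makes it exact.

**Theorem 7.** *If $\mathcal A$ has $n$ states and $\operatorname{loss}(\mathcal A)<1/n$, then $\det(\mathcal A)\le\binom n2+2$. For $n\ge3$, the $n$-state automaton $\mathcal T_{n-1}$ is good-for-CTMDP and attains this bound.*

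The proofs for this section are in Appendix B.

## 6 Determinisation for Approximate Products

**Reduction to Cover-Free Families.** At a larger loss, single states no longer identify the core states. Lemma 6 still gives an ordered form of cover-freeness: in a suitable order, no representative set is covered by a few earlier ones. This holds both for the classes and for the core states within one class.

**Theorem 8.** *Let $\mathcal A$ have at most $n$ states. Let $r,t\ge1$ be integers with $\operatorname{loss}(\mathcal A)<1/r$ and $t\binom{r+1}2\ge n$. Then*
$$\det(\mathcal A)\le\Big(r+\sum_{i=0}^t\binom ni\Big)^2.$$

**Automata from Codes.** For the lower bound, the input word computes a vector, and each run of the automaton remembers one short fingerprint of it. The construction uses the following data.

* A finite vector space $V$ over $\mathbb F_p$, where $p$ is an odd prime.
* An invertible linear map $\theta$ of $V$, and a vector $g$ such that $g,\theta g,\theta^2g,\dots$ span $V$.
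* A finite nonempty family $(H_i)_{i\in I}$ of subspaces of index at most $\kappa$, and a permutation $\pi$ of $I$ with $\theta H_i=H_{\pi(i)}$.

The automaton has the states $(i,z+H_i,\beta)$ with $i\in I$, $z\in V$ and $\beta\in\mathbb Z_2$. Its two letters act by
$$\mathtt a:\ (i,z+H_i,\beta)\mapsto(i,\ z+g+H_i,\ \beta+1),$$
$$\mathtt b:\ (i,z+H_i,\beta)\mapsto(\pi(i),\ \theta z+H_{\pi(i)},\ \beta+1).$$
An additional initial state has the outgoing transitions of all the states $(i,H_i,0)$. The states $(i,H_i,1)$ are rejecting, and all others are accepting. Every run is Büchi accepting, so the automaton is GFM.

**Lemma 9.** *Suppose that $\varepsilon<1$ and that every nonzero vector lies in $H_i$ for at most $\varepsilon|I|$ indices $i$. Then this automaton $\mathcal A$ has at most $2\kappa|I|+1$ states, $\operatorname{loss}(\mathcal A)\le\varepsilon$, and $\det(\mathcal A)=2|V|$.*

We apply the lemma to Reed–Solomon codes and to random codes with a cyclic symmetry.

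**Theorem 10.** *Let $0<\varepsilon\le1/2$. Among the two-letter GFM automata with at most $n$ states and loss at most $\varepsilon$, there is*

1. *one with $\det(\mathcal A)\ge p^{\varepsilon(p-1)}$ for an odd prime $p\ge\sqrt{n/8}$, provided that $n\ge18$;*
2. *one with $\det(\mathcal A)\ge5^{\varepsilon^2n/482}$, provided that $\varepsilon^2n\ge241$.*

Appendix C proves these results and derives Theorem 4.

## 7 The Role of Continuous Time

Lemma 6 uses environments with very different exit rates. The next result shows that this is unavoidable.

**Theorem 11.** *For every $k\ge1$ there is a GFM automaton $\mathcal A$ with $k+3$ states and $\det(\mathcal A)\ge2^k$ that has the following property. If the exit rates of $\mathcal M$ are within a factor $\rho$ of each other, then*
$$\mathsf{ESem}^{\mathcal M}_{\mathcal A}-\mathsf{ESat}^{\mathcal M}_{\mathcal A}\le\rho\,2^{-k}.$$

The proof is in Appendix D. The case $\rho=1$ gives the long-run averages of discrete-time MDPs. There, a loss of $2^{-(n-3)}$ already permits an exponential saving, whereas on all CTMDPs such a saving requires a loss bounded away from zero. Uniformisation does not reconcile the two settings, because the self-loops that it adds change the word that the automaton reads.

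## 8 Conclusion

Nondeterminism that preserves the expectation semantics adds no expressive power, and removing it costs exactly $\binom n2+2$ states in the worst case. A superpolynomial saving is possible exactly when the tolerated loss is not $O(1/\sqrt n)$.

Two questions remain. The exponents in Theorem 4(3) differ by up to a factor $O(\log(1/\varepsilon))$, as do those in the classical bounds for cover-free families, and we have not closed this gap. Also, the core is built from the subset automaton, so our bounds concern its size and do not give a polynomial-time construction.

# Appendix

## A Proofs from Section 4

We use two kinds of chains throughout the appendices.

**Lasso chains.** For words $x$ and $y$ with $y$ nonempty, the *lasso chain* of $(x,y)$ is a path spelling $x$ followed by a cycle spelling $y$. The first state of the cycle is *slow*, with exit rate $1$. All other states are *fast*, with exit rate $\Lambda$. At the visits to the slow state, the words read so far are $x,xy,xy^2,\dots$. The share of time in fast states is $O(1/\Lambda)$ as $\Lambda\to\infty$.

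If $L$ and $L'$ are regular and $L\not\preceq L'$, then
$$xy^*\subseteq L\setminus L'\quad\text{for some }x\text{ and some nonempty }y.\tag{2}$$
Indeed, along a witnessing infinite word, a deterministic automaton for $L\setminus L'$ repeats an accepting state.

**Induced chains.** Let $\mathcal D$ be the subset automaton of $\mathcal A$. A pure schedule of $\mathcal M\times\mathcal D$ *induces* a chain $\mathcal M'$, labelled as in $\mathcal M$, whose state at step $i$ determines $\delta(q_0,w_i)$.

The state of $\mathcal M'$ is a function of the history of $\mathcal M$. Hence $\mathcal M\times\mathcal A$ can imitate any schedule of $\mathcal M'\times\mathcal A$, and both product values of $\mathcal M'$ are at most those of $\mathcal M$. By (F1), we can choose $\mathcal M'$ with $\mathsf{ESem}^{\mathcal M'}_{\mathcal A}=\mathsf{ESem}^{\mathcal M}_{\mathcal A}$. To bound the loss from above, it therefore suffices to consider such chains.

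**Proof of Lemma 1.** If the languages are equivalent, the two indicators differ at finitely many steps of each run. The total time diverges almost surely, so the long-run fractions agree.

Otherwise, assume by symmetry that $L(\mathcal A)\not\preceq L(\mathcal B)$. On the lasso chain given by (2), the two values are $1-O(1/\Lambda)$ and $O(1/\Lambda)$. ∎

**Proof of Theorem 2.** Let $\vec L$ be the set of words with infinitely many prefixes in $L(\mathcal A)$. Clearly $\mathcal L(\mathcal A)\subseteq\vec L$. If the inclusion is strict, the difference is a nonempty ω-regular language and contains a word $uv^\omega$.

Among the prefixes of this word that lie in $L(\mathcal A)$ and extend $u$, there are two, $x$ and $xy$, that reach the same set and have the same length modulo $|v|$. Then $uv^\omega=xy^\omega$ and $xy^*\subseteq L(\mathcal A)$. The lasso chain of $(x,y)$ has $\mathsf{ESem}=1-O(1/\Lambda)$. It has $\mathsf{ESat}=0$, because every run on $xy^\omega$ visits $F$ finitely often. So the loss is $1$. This proves the first claim.

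For the second, we must show that loss $0$ implies $\mathsf{PSat}\ge\mathsf{PSem}$. Given $\mathcal M$, the first claim and (F1) provide an induced chain $\mathcal M'$ that produces a word of $\vec L=\mathcal L(\mathcal A)$ with probability $\mathsf{PSem}^{\mathcal M}_{\mathcal A}$. Fix a pure schedule of $\mathcal M'\times\mathcal A$ that attains $\mathsf{ESat}^{\mathcal M'}_{\mathcal A}$.

Call a state of the resulting chain *faulty* if its subset meets $F$ but its automaton component is not in $F$. The expected share of time in faulty states is $\mathsf{ESem}^{\mathcal M'}_{\mathcal A}-\mathsf{ESat}^{\mathcal M'}_{\mathcal A}=0$. By (F2), no reachable BSCC contains a faulty state. Almost surely, then, the run built by this schedule is accepting whenever the word lies in $\vec L$. ∎

## B Proofs from Section 5

**Proof of Theorem 5.** *Equivalence.* After every word, $\mathcal B$ and $\mathcal D$ are in the same class. Along an infinite word, the layer changes finitely often. Let $u$ be a prefix after which it no longer changes, and let $\mathcal B$ be in $\langle d\rangle$ after $u$. For each later prefix $uv$, the core accepts $uv$ exactly when $v\in L(d)$. Since $L(d)\sim u^{-1}L(\mathcal A)$, it errs on finitely many prefixes.

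*Minimality.* Let $\mathcal B'$ be deterministic with $L(\mathcal B')\sim L(\mathcal A)$. Every reachable pair $(b,d)$ of $\mathcal B'\times\mathcal D$ satisfies $L(b)\sim L(d)$. Thus states of $\mathcal B'$ that are paired with different layers are different. It suffices to show, for each layer $K$, that at least as many states of $\mathcal B'$ are paired with $K$ as there are core states in $K$.

If $C_K$ has no edge, then $K$ has one core state, and the claim is clear. Otherwise, restrict the reachable part of $\mathcal B'\times\mathcal D$ to the pairs with second component in $C_K$. Let $E$ be a bottom SCC of this graph. Paths in $C_K$ lift to paths in $E$. Hence $E$ projects onto $C_K$, and every pair in $E$ lies on a cycle.

A reachable pair on a cycle agrees on acceptance, since $L(\mathcal B')\sim L(\mathcal D)$. For $(b,d)\in E$, this gives
$$L(b)\cap W(d)=\operatorname{loc}(d).$$
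So $b$ determines $[d]$, then $W(d)$, and finally $\operatorname{loc}(d)$. Different core states of $K$ therefore require different states $b$. ∎

**Proof of Lemma 6.** Under either condition, $S$ is contained in no single $U_j$. Hence $|S|\ge2$, and $S=\delta(q_0,u)$ for a nonempty word $u$. In both cases we build a chain that starts with a path of fast states spelling $u$.

(a) By (2), choose $x_j$ and nonempty $y_j$ with $x_jy_j^*\subseteq L(S)\setminus L(U_j)$. From the last state of the initial path, the chain enters the lasso chain of $(x_j,y_j)$ for a uniformly random $j$. Every slow visit counts towards the semantic value, so $\mathsf{ESem}=1-O(1/\Lambda)$.

In the product, the automaton state $q\in S\cup\{\bot\}$ after $u$ is chosen before $j$ is drawn. With probability at least $1/r$, we have $q\in U_j\cup\{\bot\}$, and then no slow visit is accepting. Hence $\mathsf{ESat}\le1-1/r+O(1/\Lambda)$. Let $\Lambda\to\infty$.

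(b) If all $v_j$ were empty, then $S$ would meet $F$ while no $U_j$ did, which is impossible. So $S$ lies on a cycle of the subset automaton, and we can choose nonempty words $v_j'$ with $\delta(S,v_jv_j')=S$.

After $u$, the chain proceeds in rounds. Each round draws a fresh uniform $j$ and follows a path spelling $v_jv_j'$. The state carrying the first letter of $v_j'$ is slow, and the others are fast. Again every slow visit counts, so $\mathsf{ESem}=1-O(1/\Lambda)$.

Fix a schedule of the product. Let $Y_k$ be the slow sojourn time in round $k$, and let $I_k$ indicate that the automaton component is accepting during it. The component at the start of the round lies in $S\cup\{\bot\}$ and is chosen before the draw. Conditionally on the past, $I_k=0$ therefore has probability at least $1/r$. The variable $Y_k$ is exponential with mean $1$, and is independent of $I_k$ and of the past.

The strong law for martingale differences with bounded variance gives, almost surely,
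$$\limsup_{N\to\infty}\frac1N\sum_{k\le N}I_kY_k\le1-\frac1r,\qquad\frac1N\sum_{k\le N}Y_k\to1.$$
The average fast time per round is $O(1/\Lambda)$. Evaluating the fraction of accepting time at the ends of rounds yields $\mathsf{ESat}\le1-1/r+O(1/\Lambda)$. Let $\Lambda\to\infty$. ∎

**Proof of Theorem 7, upper bound.** We count the core states of the subset automaton.

Call a class *null* if its languages are equivalent to $\emptyset$. If a null class exists, it forms a layer $K$ without exits. Every state of $C_K$ then lies on a cycle and must be rejecting. So this layer has one core state. If there is no other layer, we are done.

Call $q\in Q$ a *witness* of the core state $\langle S\rangle$ if
$$L(q)\preceq L(S)\qquad\text{and}\qquad L(q)\cap W(S)=\operatorname{loc}(S).$$
Two different core states of one class have no common witness. Apply Lemma 6 to the cover of a non-null set $S$ by its at most $n$ singletons.

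* By (a), some $q\in S$ has $L(S)\preceq L(q)$, and so $L(q)\sim L(S)$. We call $q$ a *representative* of $[S]$.
* If $S\in C_K$, then every word of $\operatorname{loc}(S)$ keeps $S$ inside the SCC $C_K$. By (b), some $q\in S$ has $\operatorname{loc}(S)\subseteq L(q)$. This $q$ is a witness of $\langle S\rangle$.

Choose a non-null layer $K_0$ from which no other non-null layer is reachable. Let $Z$ be the set of all witnesses of its core states, and put $z=|Z|\ge1$.

*Claim 1. If $q$ witnesses a core state $\langle S\rangle$ of $K_0$, then $L(q)\sim L(S)$. Hence $K_0$ has at most $z$ core states.*

Consider an infinite word. If all its prefixes lie in $W(S)$, then $L(q)$ and $L(S)$ agree on them. Otherwise, it leads $S$ into the null class and has finitely many prefixes in $L(S)$. Thus $L(S)\preceq L(q)$, and the equivalence follows. So $q$ determines the class, and witnesses only one core state of $K_0$.

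*Claim 2. If a core state $\langle S\rangle$, with $S\in C_K$, has a witness $q\in Z$, then the class $[S]$ has at most $z$ core states.*

If $C_K$ has no edge or no accepting state, then each class of $K$ has a single core state. Otherwise, let $q$ also witness $\langle S_0\rangle$ with $S_0\in C_{K_0}$.

Every $v\in W(S)$ extends to an infinite word with infinitely many prefixes in $\operatorname{loc}(S)$. We have $\operatorname{loc}(S)\subseteq L(q)\sim L(S_0)$, so $S_0v$ is not null. By the choice of $K_0$, this means $v\in W(S_0)$. Hence $W(S)\subseteq W(S_0)$, and
$$\operatorname{loc}(S)=L(q)\cap W(S)=\operatorname{loc}(S_0)\cap W(S).$$
Every core state of class $[S]$ has the form $\langle Sv\rangle$ with $v\in W(S)$ and $W(Sv)=W(S)$. By (1),
$$\operatorname{loc}(Sv)=\operatorname{loc}(S_0v)\cap W(S).$$
It is therefore determined by the core state $\langle S_0v\rangle$ of $K_0$. Claim 1 leaves at most $z$ possibilities.

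*Counting.* List the non-null classes outside $K_0$ as $c_1,\dots,c_h$, so that $c_j\not\preceq c_i$ whenever $j<i$. Choose representatives $p_1,\dots,p_h$. They are distinct, and by Claim 1 they lie outside $Z$. Thus $h\le n-z$.

The class $c_i$ has at most $n-i$ core states, by the following two cases.

* If one of them has a witness in $Z$, Claim 2 bounds their number by $z\le n-i$.
* Otherwise, their witnesses avoid $Z$. They also avoid $p_1,\dots,p_{i-1}$, by the ordering. This leaves $n-z-(i-1)\le n-i$ possible witnesses.

The total number of core states is therefore at most
$$1+z+\sum_{i=1}^{n-z}(n-i)=\binom n2+1+z-\binom z2\le\binom n2+2.\qquad∎$$

**Proof of Theorem 7, lower bound.** Put $m=n-1$. Until $\mathtt{stop}$ is read, the reachable set of $\mathcal T_m$ is a nonempty subset of $\{1,\dots,m\}$. Its minimum $i$ and maximum $j$ evolve as follows:
$$\mathtt{tick}:(i,j)\mapsto(i^-,j^-),\qquad\mathtt{maybe}:(i,j)\mapsto(i^-,m),\qquad\mathtt{reset}:(i,j)\mapsto(m,m).$$
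The letter $\mathtt{stop}$ leads to $\{\top\}$ if $j\ge2$, and to $\emptyset$ otherwise. The pairs and these two sinks form a deterministic automaton $\mathcal D$ for $L(\mathcal T_m)$, in which a pair is accepting when $i=1$.

*The loss is zero.* Take an induced chain. Choose the smallest successor while the chain is in a BSCC without a $\mathtt{stop}$ label, and the largest successor elsewhere.

Suppose that $\mathtt{stop}$ is read. The chain cannot have been in such a BSCC before, so the automaton component equals $j$ at the first $\mathtt{stop}$. Afterwards, the component is accepting exactly when the reachable set is.

Suppose that $\mathtt{stop}$ is never read. Then the chain almost surely enters a BSCC without that label. From then on, the component and $i$ are updated by the same maps, and they coincide after at most $m$ steps.

In both cases, the product and the semantic indicator disagree finitely often. So the loss is $0$, and $\mathcal T_m$ is good-for-CTMDP by Theorem 2.

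*The size of the core.* The word $\mathtt{reset}\ \mathtt{maybe}^{j-i}\,\mathtt{tick}^{m-j}$ leads from any pair to $(i,j)$. So all pairs with $1\le i\le j\le m$ are reachable and form one SCC. The word $\mathtt{tick}^\omega$ shows that no pair is equivalent to the rejecting sink, and $\mathtt{reset}^\omega$ does the same for the accepting sink. There are thus three layers, and for the layer $K$ of the pairs, $C_K$ contains all of them.

If $j<j'$, the word $\mathtt{tick}^{j-1}\mathtt{stop}$ leads $(i,j)$ and $(i',j')$ to different sinks, so their classes differ. If $i<i'$, the word $\mathtt{tick}^{i-1}$ distinguishes their local languages. The core therefore has $\binom{m+1}2+2=\binom n2+2$ states, and Theorem 5 applies. ∎

## C Proofs from Section 6

The next lemma is Füredi's (1996) argument. We include it because we need it under a weaker, ordered hypothesis.

**Lemma 12.** *Let $r,t\ge1$ and $t\binom{r+1}2\ge n$. Let $S_1,\dots,S_N$ be subsets of an $n$-element set. Suppose that no $S_j$ is contained in a union of $r$ earlier sets, with repetitions allowed. Then $N\le r+\sum_{i=0}^t\binom ni$.*

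*Proof.* Call $j$ *fresh* if $S_j$ has a subset of size at most $t$ that is contained in no earlier set. Such subsets differ for different $j$, so at most $\sum_{i\le t}\binom ni$ indices are fresh.

Suppose that $j_0<\dots<j_r$ are not fresh, and put $E_a=S_{j_a}\setminus\bigcup_{b<a}S_{j_b}$. If $|E_a|\le t(r-a)$, then $E_a$ splits into $r-a$ possibly empty parts of size at most $t$. Each part lies in a set that precedes $S_{j_a}$. Together with $S_{j_0},\dots,S_{j_{a-1}}$, this gives $r$ earlier sets covering $S_{j_a}$, which is excluded.

So $|E_a|>t(r-a)$ for every $a$. The sets $E_a$ are disjoint, so $n>t\binom{r+1}2$, a contradiction. Hence at most $r$ indices are not fresh. ∎

**Proof of Theorem 8.** Let $B=r+\sum_{i\le t}\binom ni$, and consider the core of the subset automaton.

Choose one reachable set from each class. Order these sets so that $L(S_j)\not\preceq L(S_i)$ for $i<j$. By Lemma 6(a), they satisfy the hypothesis of Lemma 12. So there are at most $B$ classes.

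Now fix a class in a layer $K$, and choose one set of $C_K$ for each of its core states. Order these sets so that $\operatorname{loc}(S_j)\not\subseteq\operatorname{loc}(S_i)$ for $i<j$. A word in $\operatorname{loc}(S_j)\setminus\operatorname{loc}(S_i)$ lies in $W(S_j)=W(S_i)$. It therefore belongs to $L(S_j)\setminus L(S_i)$ and keeps $S_j$ inside the SCC $C_K$. By Lemmas 6(b) and 12, the class has at most $B$ core states.

Theorem 5 now gives $\det(\mathcal A)\le B^2$. ∎

**Proof of Lemma 9.** The bound on the number of states is immediate. Let $z_w$ be the vector obtained from $0$ by applying $z\mapsto z+g$ for each $\mathtt a$ of $w$ and $z\mapsto\theta z$ for each $\mathtt b$, in order.

The only choice of the automaton is at its first step, where it has $|I|$ options. On a nonempty word $w$, its runs end in the states $(i,z_w+H_i,|w|\bmod2)$, one for each $i\in I$. Hence
$$L(\mathcal A)=\{w:|w|\text{ is even or }z_w\ne0\}.$$
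On each nonempty word of this language, at least $(1-\varepsilon)|I|$ runs end in $F$.

Take an induced chain. Let $f$ be the long-run fraction of time during which the word read so far is in $L(\mathcal A)$. Let $f_i$ be the fraction that the run with initial choice $i$ spends in $F$. These limits exist almost surely by (F2), and $\sum_if_i\ge(1-\varepsilon)|I|f$. So some $i$ has $\mathbb E f_i\ge(1-\varepsilon)\,\mathbb E f$, and the loss is at most $\varepsilon$.

The language is accepted by the deterministic automaton on $V\times\mathbb Z_2$ that tracks $(z_w,|w|\bmod2)$. Its only rejecting state is $(0,1)$. Both letters act as permutations of a finite set, so the words act as a group.

Since $p$ is odd, $\mathtt a^p$ changes only the parity. The conjugates of $\mathtt a$ by powers of $\mathtt b$ are the translations by $(\theta^kg,1)$. The group therefore contains every translation of $V\times\mathbb Z_2$. So this automaton is strongly connected, and its states have pairwise different languages. It has one layer, with $W(d)=\Sigma^*$ for every $d$, and its core has $2|V|$ states. ∎

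**Proof of Theorem 10.** (1) Let $p$ be the largest prime with $p\le\sqrt{n/2}$. Then $p\ge3$, and $p\ge\sqrt{n/8}$ by Bertrand's postulate. Put $k=\lfloor\varepsilon(p-1)\rfloor+1\le p-1$.

Let $V$ be the space of polynomials over $\mathbb F_p$ of degree less than $k$. For a primitive root $\gamma$, set $(\theta f)(x)=f(\gamma x)$ and $g=1+x+\dots+x^{k-1}$. The vectors $g,\dots,\theta^{k-1}g$ form a Vandermonde matrix with distinct nodes, so they span $V$.

For $i\in I=\mathbb F_p^*$, let $H_i=\{f:f(i)=0\}$. These subspaces have index $p$, and $\theta H_i=H_{i/\gamma}$. A nonzero $f$ lies in $H_i$ for at most $k-1\le\varepsilon|I|$ indices $i$. Lemma 9 gives an automaton with at most $2p(p-1)+1\le n$ states and $\det(\mathcal A)\ge p^k\ge p^{\varepsilon(p-1)}$.

(2) Let $\ell$ be the largest power of two with $\ell\le\varepsilon^2n/241$. The polynomial $x^\ell-2$ is irreducible over $\mathbb F_5$. Indeed, its roots have multiplicative order $4\ell$, and $5$ has order $\ell$ modulo $4\ell$. Let $V$ be the field $\mathbb F_5[x]/(x^\ell-2)$, let $\theta$ be multiplication by $x$, and let $g=1$.

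Choose an integer $c$ with $6/\varepsilon\le5^c<30/\varepsilon$, and put $h=\lceil3/\varepsilon\rceil\le4/\varepsilon$. Draw $\alpha_{s,u}\in V$ uniformly and independently, for $1\le s\le h$ and $1\le u\le c$. For $(s,j)\in I=\{1,\dots,h\}\times\{0,\dots,\ell-1\}$, define
$$H_{s,j}=\{z:\text{the coefficient of }x^j\text{ in }\alpha_{s,u}z\text{ is }0\text{ for every }u\}.$$
Each subspace has index at most $5^c$. Multiplication by $x$ shifts coefficients cyclically, up to a nonzero factor, so $\theta H_{s,j}=H_{s,(j+1)\bmod\ell}$.

Fix $z\ne0$. The elements $\alpha_{s,u}z$ are uniform and independent. So the number $X$ of indices $i$ with $z\in H_i$ is binomial, with mean $\mu=5^{-c}|I|\le\varepsilon|I|/6$. The Chernoff bound $\Pr[X\ge y]\le(e\mu/y)^y$, valid for $y>\mu$, gives
$$\Pr[X\ge\varepsilon|I|]\le2^{-\varepsilon h\ell}\le8^{-\ell}.$$
There are fewer than $5^\ell$ nonzero vectors, so some choice of the $\alpha_{s,u}$ satisfies the hypothesis of Lemma 9. The resulting automaton has at most $240\ell/\varepsilon^2+1\le n$ states, and $\det(\mathcal A)\ge5^\ell\ge5^{\varepsilon^2n/482}$. ∎

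**Proof of Theorem 4.** Part 1 is Theorem 7.

For $0<\varepsilon\le1/2$, put $r=\lceil1/\varepsilon\rceil-1$ and $t=\lceil4\varepsilon^2n\rceil\le n$. Then $\varepsilon<1/r$, $r+1\ge1/\varepsilon$ and $r\ge1/(2\varepsilon)$. Hence $t\binom{r+1}2\ge n$, and Theorem 8 applies.

For $\varepsilon=1/(2\sqrt n)$, we have $t=1$ and $r<2\sqrt n$. The bound is then at most $(2\sqrt n+1+n)^2$. Since $\Delta$ is monotone in $\varepsilon$, this proves part 2.

For part 3, put $y=\varepsilon^2n\ge1$. Then $t\le5y$ and $en/t\le\varepsilon^{-2}$, so
$$r+\sum_{i\le t}\binom ni\le\varepsilon^{-1}+(en/t)^t\le\varepsilon^{-1}+\varepsilon^{-10y}\le\varepsilon^{-11y}.$$
Squaring gives the upper bound. The lower bounds follow from Theorem 10. In the cases that it excludes, the quantity $\varepsilon\sqrt n\log n$, respectively $\varepsilon^2n$, is bounded, and $\Delta(n,\varepsilon)\ge\Delta(3,0)=5$ suffices.

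Finally, suppose that $\varepsilon_n\le C/\sqrt n$ with $C\ge1$. Part 3 and monotonicity give $\Delta(n,\varepsilon_n)\le n^{11C^2}$ for $n\ge4C^2$. If instead $\varepsilon_n\sqrt n$ is unbounded, then so is $\min(\varepsilon_n,1/2)\sqrt n$, and the lower bound $n^{\Omega(\varepsilon\sqrt n)}$ rules out every polynomial. ∎

## D Proofs from Section 7

**Proof of Theorem 11.** The alphabet is $\{a_1,\dots,a_k,\#\}$. The states are the initial state $q_0$, a sink $\top$, and $0,1,\dots,k$. All states except $q_0$ are accepting. Write $[k]=\{1,\dots,k\}$. For $j\in[k]$, put
$$\delta(j,a_i)=\begin{cases}\{j\}&\text{if }j>i,\\ \{0,\dots,i-1\}&\text{if }j=i,\\ [k]&\text{if }j<i.\end{cases}$$
Put also $\delta(0,a_i)=\{0\}$ and $\delta(q_0,a_i)=\delta([k],a_i)$. The letter $\#$ leads from $0$ to $q_0$, and from every other state to $\top$. No run blocks, and none visits $q_0$ twice in a row. So all runs are accepting, and the automaton is GFM.

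For a word $v$ without $\#$, let $\operatorname{val}(v)$ be the sum of $2^{j-1}$ over $j\in\delta([k],v)\cap[k]$. It starts at $2^k-1$. While it is positive, let $j$ be the least element contributing to the sum. The letter $a_j$ lowers the value by one, a letter $a_i$ with $i<j$ preserves it, and a letter $a_i$ with $i>j$ resets it to $2^k-1$.

Call $v$ *exhausting* if $\operatorname{val}(v)=0$. A shortest exhausting word has length $2^k-1$. If $v$ is exhausting, then $\delta(q_0,v\#)=\{q_0\}$. Otherwise, $\top\in\delta(q_0,v\#)$.

*The deterministic size.* Let $v$ be a shortest exhausting word. Consider two of its prefixes $x$ and $x'$ with $|x|<|x'|$, and write $v=x'y$. The word $x'y(\#v)^\omega$ has infinitely many prefixes outside $L(\mathcal A)$. The word $xy(\#v)^\omega$ has finitely many, because $xy$ is too short to be exhausting. The $2^k$ prefixes of $v$ therefore lead to different classes, and $\det(\mathcal A)\ge2^k$ by Theorem 5.

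*The product value.* Fix any pure schedule of $\mathcal M$. Resolve the automaton arbitrarily until the resulting chain enters a BSCC $E$. There are two cases.

Suppose that $E$ contains a path labelled $\#v\#$, where $v$ has no $\#$ and is not exhausting. We use the usual retrying strategy for GFM automata (see Schewe, Tang and Zhanabekova 2022). An attempt starts whenever the chain is at the beginning of this path and no attempt is in progress. After the first $\#$, the automaton is in $\top$ or $q_0$. From $q_0$, it follows a fixed run on $v\#$ to $\top$, and it abandons the attempt if the chain leaves the path. Attempts recur, and their success probability is bounded away from zero. So $\top$ is reached almost surely, and the share of accepting time is $1$.

Otherwise, consecutive occurrences of $\#$ in $E$ are at least $2^k$ steps apart. Resolve the automaton in any pure way. The state $q_0$ is entered only on $\#$, so its share of steps is at most $2^{-k}$. By (F2), its share of time is at most $\rho2^{-k}$.

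Hence $\mathsf{ESat}^{\mathcal M}_{\mathcal A}\ge1-\rho2^{-k}$. Since $\mathsf{ESem}^{\mathcal M}_{\mathcal A}\le1$, the theorem follows. ∎
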